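\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ea}{\mathbf E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathbf H}
\newcommand{\TT}{\mathcal T}
\newcommand{\spr}{\operatorname{spr}}

\title{Counting Equilibria in Diversified Sparse\\ Random Economic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the whole equilibrium set of a sparse directed economic network
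with finitely many types and independently sampled counterparties.
Responses are bounded, Lipschitz and smooth, or piecewise smooth when
shocks are atomless and independent of exposures. They may amplify shocks
and need not be monotone. With one type, the main assumption is
$L^2H<1$, where $L$ is the Lipschitz constant and $H$ is the mean
Herfindahl index of exposures. We prove that every equilibrium is then
approximated by a local recursion indexed by a solution of a
finite-dimensional equation $m=g(m)$. If these solutions are
nondegenerate and each exposure times $L$ is uniformly below one, then
with high probability the finite network has \emph{exactly one}
equilibrium for each solution, and no others. The local limit thus gives
the number of equilibria and the distribution and risk of each. The
threshold is sharp: for $L^2H>1$, the approximation can fail under a
vanishing perturbation of the shocks.
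\end{abstract}

\section{Introduction}

Many economic networks amplify the disturbances that pass through them.
A bank that incurs default costs transmits a larger loss than it
received. An agent in a coordination game may react more than one for
one to a change in its neighbors' behavior. Amplification makes
self-fulfilling outcomes possible, so that the same fundamentals support
several equilibria with very different risks.

\citet{AW} show that the equilibrium distribution of a large sparse
network can be computed on its local weak limit when responses are
contractive, or when they are bounded, monotone and nonexpansive and the
extremal iterations coalesce. In both regimes there is no amplification,
and all equilibria have the same limiting law. Once slopes exceed one,
the boundary of a neighborhood can influence its center at every depth.
An equilibrium may also depend on the realized graph in an arbitrary way,
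so the states of a vertex's counterparties need not look independent.

The question we study is therefore:
\emph{when responses amplify shocks, does the local limit still tell us
how many equilibria a sparse random network has, and what they are?}

The answer is governed by diversification. A disturbance common to all
counterparties is multiplied by the sum of the exposures. Independent
disturbances are multiplied only by the square root of the sum of the
squared exposures. We allow the first effect to be expansive and require
the second to be contractive. All macroscopic multiplicity is then
carried by one number per type. Under a limit on single exposures and a
generic nondegeneracy condition, there is no other multiplicity at all.
With $d$ equal exposures, the admissible Lipschitz constants range up to
$\sqrt d$ instead of $1$.

\subsection{Related Literature}

The interaction model is that of \citet{AOT}, and the closest work is
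\citet{AW}. Their limit theorems hold on arbitrary locally convergent
networks, whereas ours need random counterparties; some such restriction
is unavoidable (Remark~\ref{rem:scope}). \citet{FLO} relate recursions on
directed random graphs to an attracting solution of a distributional
fixed-point equation. Results on monotone cascades, such as \citet{ACM}
and \citet{DPS}, concern the extremal outcome selected by the cascade.
For dense repayment networks with vanishing individual exposures,
\citet{EK} proves that finite equilibria approach the set of graphon
equilibria, and that nondegenerate graphon equilibria with strict margins
have finite counterparts. Here individual exposures do not vanish, and no
law of large numbers operates at a vertex.

Thresholds involving squared interaction strengths go back to the linear
stability criterion of \citet{May} and to the random neural networks of
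\citet{SCS}. For dense Gaussian systems, the Kac--Rice formula has been
used to study the expected number of equilibria; see \citet{WT},
\citet{FK}, and the recent preprint \citet{RNN}. On sparse directed
networks, \citet{Coste} proves a spectral gap theorem for the random
walk matrix, and \citet{NM} and \citet{Metz} derive stability thresholds
and phase diagrams by methods of statistical physics. \citet{MTBD} study
the number of fixed points of sparse Boolean networks. We know of no
earlier theorem that determines the exact number of equilibria of a
sparse random system with continuous amplifying responses up to this
threshold.

Several tools have precedents. Recursive tree processes are taken from
\citet{AB}, and contraction among laws with a fixed mean from
\citet{Roesler}. Combining a first-moment entropy bound with Gaussian
smoothing is in the spirit of the work of \citet{BS} on almost
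eigenvectors. Upgrading a weak second-moment bound by concentration is
due to \citet{Frieze}, and was applied to processes on trees by
\citet{BBS}. The moment estimate in the appendix is a tree-graph bound in
the style of \citet{AN}.

\subsection{Primary Contributions}

For the model of Section~\ref{sec:model}, we introduce a matrix $\HH$ of
expected squared amplified exposures. When its spectral radius is below
one, a recursion on the limiting tree defines an aggregate response $g$.
Theorem~\ref{thm:agg} shows that every finite-network equilibrium, stable
or not, is close in mean square to the local recursion attached to a
fixed point of $g$. Theorem~\ref{thm:count} shows that, under an exposure
limit, each nondegenerate fixed point corresponds to exactly one
equilibrium. Both results hold with high probability, simultaneously for
all shock perturbations of a prescribed vanishing mean-square size.
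Theorem~\ref{thm:sharp} shows, for one-type networks, that the threshold
in the first result cannot be improved.

The proofs rest on two ideas. The first is to surround any approximate
equilibrium by a Gaussian cloud of approximate equilibria whose volume is
large enough to be detected by a first-moment bound. The second is to
show, using random edge orientations, that the difference of two
equilibria cannot concentrate on few vertices. After normalization, even
an extremely small difference is therefore visible in the local limit,
where it can be excluded.

\smallskip
Section~\ref{sec:model} gives the model and examples.
Section~\ref{sec:limit} constructs the aggregate response.
Section~\ref{sec:main} proves the equilibrium and risk theorems,
Section~\ref{sec:sharp} proves sharpness, and Section~\ref{sec:concl}
lists what remains open. Appendix~\ref{app} contains two random graph
estimates.

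\section{Model and Examples}\label{sec:model}

Let $\TT$ be a finite set of types. Partition $[n]$ into sets $V_s$ of
sizes $n_s\ge1$, with $n_s/n\to\mu_s>0$, and write $\tau_v=s$ for
$v\in V_s$. A vertex $v$ of type $s$ draws a mark
\[
\xi_v=\bigl(\epsilon_v,D_v,(t_{vj},w_{vj})_{j\le D_v}\bigr),
\qquad \sum_j|w_{vj}|\le1,
\]
from a law $\PP_s$ that does not depend on $n$. The mark lists a real
shock, an out-degree, and the types and signed weights of the exposures.
Given the mark, the counterparties $u_{vj}$ are independent and uniform
in $V_{t_{vj}}$. The mark and counterparties form the \emph{row} of $v$,
and rows are independent. Each pair $(v,j)$ is an edge from $v$ to
$u_{vj}$. Loops and parallel edges are allowed.

For $y\in(\R^q)^n$, set
\[
(Wy)_v=\sum_jw_{vj}y_{u_{vj}},\qquad
\|y\|_p^p=\frac1n\sum_v|y_v|^p,\qquad \|y\|=\|y\|_2 .
\]
Let $\nu_y=(\nu_{y,s})_s$ be the empirical laws of $y$ on the sets $V_s$,
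and let $\bar y$ be their means. Each type has a response
$f_s:\R\to\R$. We write $f(z)=(f_{\tau_v}(z_v))_v$, multiply vectors
coordinatewise, and identify $b\in\R^\TT$ with $(b_{\tau_v})_v$. Put
$\Phi(x)=f(Wx+\epsilon)$ and
\[
\mathcal E_n(r)=\{x\in\R^n:\ x=f(Wx+\epsilon+r)\},\qquad r\in\R^n .
\]
Thus $\mathcal E_n(0)$ is the equilibrium set. The perturbation $r$ may
depend on the realized network.

The following conditions are in force throughout.

\begin{assumption}[Sparsity and regularity]\label{ass}
There are constants $c,B,L_s<\infty$ such that, for each type $s$:
\begin{enumerate}[label=(\roman*)]
\item $\E_s[D(D-1)\cdots(D-k+1)]\le c^k$ for all $k\ge1$.
\item $|f_s|\le B$ and $f_s$ is $L_s$-Lipschitz. There is a finite set
$K_s$ of kinks such that $f_s'$ exists and is uniformly continuous on
each component of $\R\setminus K_s$.
\item If $K_s\ne\varnothing$, the type-$s$ shock is atomless and
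independent of the rest of the mark.
\end{enumerate}
\end{assumption}

Bounded and Poisson degrees satisfy (i). We set $f_s'=0$ on $K_s$ and
$L=\max_sL_s$. The \emph{Herfindahl matrix} is
\[
\HH_{st}=L_s^2\,\E_s\sum_{j:\,t_j=t}w_j^2 .
\]
Writing $\spr$ for spectral radius, our two structural conditions are:
\begin{enumerate}[label=(A\arabic*)]
\item \textbf{Diversification.} $\spr(\HH)<1$.
\item \textbf{Exposure limit.} For some $\kappa<1$ and every $s$,
$\PP_s$-almost surely, $L_s|w_j|\le\kappa$ for all $j$.
\end{enumerate}
With one type and $d$ exposures of weight $1/d$, both hold when
$L<\sqrt d$.

\begin{example}[Clearing with default costs]
Let $\epsilon_v$ be atomless external assets, independent of exposures,
and let $\bar p_s$ be a nominal liability. Suppose, as in \citet{GY},
that each unit of shortfall destroys a further $L_s-1$ units. Payments in
the row-normalized clearing model then have the response
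$f_s(z)=\min\{\bar p_s,[\bar p_s-L_s(\bar p_s-z)]_+\}$.
The case $L_s=1$ is the clearing map in the experiments of \citet{AW}.
\end{example}

\begin{example}[Social interactions]\label{ex:tanh}
Take one type, $d$ weights equal to $1/d$, and $f(z)=\tanh(Lz)$. This is
a network version of the model of \citet{BD}. For zero shocks and
$1<L<\sqrt d$, Theorem~\ref{thm:count} shows that, with high
probability, the three constant solutions are the only equilibria.
\end{example}

\begin{example}[Inhomogeneous random graphs]
Let a vertex have independent Poisson numbers of exposures to each type,
with weights obtained by normalizing independent positive exposures.
Suppose that $n_s=\mu_sn+O(1)$. The probability of having no loops or
parallel edges is bounded away from zero. Given this event, edges are
independent, and their probabilities differ by $O(n^{-2})$ from those of
the finite-type random graph of \citet{AW}. The two graph laws are then
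at total variation distance $o(1)$, so our high-probability statements
transfer to that model.
\end{example}

\section{The Local Limit and the Aggregate Response}\label{sec:limit}

The limiting network is the multitype branching tree in which each vertex
draws an independent mark and has a child of type $t_j$ for each exposure
$j$. Under $\PP_s$, its root $o$ has type $s$. We define $W$ on the tree
as before. An outgoing exploration of fixed depth from one or two uniform
vertices of $[n]$ revisits a vertex with probability $o(1)$, and can be
coupled with independent copies of the tree until it does. By the second
moment method, the empirical law of outgoing marked neighborhoods
converges weakly in probability to the law of the tree with
$\tau_o\sim\mu$.

For a family $\nu=(\nu_s)$ of laws, let $(T\nu)_s$ be the $\PP_s$-law of
$f_s(\sum_jw_jY_j+\epsilon)$, where the $Y_j\sim\nu_{t_j}$ are independent
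given the mark. The \emph{distributional equation} is $\nu=T\nu$.
Iterating $T$ misses its unstable solutions, so we hold the means fixed.
For $m\in\R^\TT$, set $X^0_v=m_{\tau_v}$ and
\begin{equation}\label{eq:rec}
\begin{aligned}
g^k_s(m)&=\E_sf_s\bigl((WX^k)_o+\epsilon_o\bigr),\\
X^{k+1}_v&=f_{\tau_v}\bigl((WX^k)_v+\epsilon_v\bigr)
-g^k_{\tau_v}(m)+m_{\tau_v}.
\end{aligned}
\end{equation}
On the finite network, use the same constants to define $x^0(m)=m$ and
$x^{k+1}(m)=\Phi(x^k(m))-g^k(m)+m$. The value $x^k_v(m)$ is a bounded
continuous function of the depth-$k$ outgoing neighborhood of $v$.

A \emph{field} assigns random values $Y_v$ to the vertices of the tree,
possibly using extra randomness, with the following property. Given the
root mark, the children's subtrees with their values are independent, and
the $j$th has the law of the whole tree with its values under
$\PP_{t_j}$. The \emph{means} of a field are $(\E_sY_o)_s$. Any solution
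of a distributional equation, scalar or vector, gives a field satisfying
the corresponding recursion: put independent values at depth $k$, compute
upward, and apply Kolmogorov's extension theorem. A field is
\emph{endogenous} if $Y_v$ is a fixed function of the marked subtree at
$v$. Adjoining an endogenous field to a field gives a field.

Assume (A1), and fix $\theta\in(0,1)$ with $\theta^2>\spr(\HH)$. The
positive vector
$\gamma^\top=\sum_{k\ge0}\theta^{-2k}\mathbf1^\top\HH^k$ satisfies
$\gamma^\top\HH\le\theta^2\gamma^\top$. For a random variable $e$ on the
tree, put $|e|_*^2=\sum_s\gamma_s\E_se^2$.

\begin{lemma}[Contraction at fixed means]\label{lem:contr}
Let $Y$ be a square-integrable real field with zero means. Suppose that
$Y'=b_{\tau_o}+G\,(WY)_o+e$ has mean zero under each $\PP_s$, where
$b\in\R^\TT$ and $G$ is random with $|G|\le L_{\tau_o}$. Then
$|Y'|_*\le\theta|Y_o|_*+|e|_*$. If $e=0$, then
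$\E_sY'^2\le\sum_t\HH_{st}\E_tY_o^2$.
\end{lemma}

\begin{proof}
Cross terms vanish given the root mark, so
$L_s^2\E_s(WY)_o^2=\sum_t\HH_{st}\E_tY_o^2$. Also
$\E_sY'^2\le\E_s(Y'-b_s)^2$. Apply the triangle inequality.
\end{proof}

\begin{proposition}[Aggregate response]\label{prop:g}
Assume \textup{(A1)}.
\begin{enumerate}[label=(\roman*)]
\item The recursion \eqref{eq:rec} converges in $L^2$ to a bounded
endogenous field $X(m)$, and $g^k(m)\to g(m)$. Moreover,
\[
\sum_s\mu_s\E_s|X_o(m)-X^k_o|^2\le\Gamma_k:=B^2\mu^\top\HH^k\mathbf1 .
\]
\item If a bounded field $X$ has means $m$ and satisfies
$X_o=f_{\tau_o}((WX)_o+\epsilon_o)+b_{\tau_o}$, then $X=X(m)$ and
$b=m-g(m)$.
\item The map $g$ is $C^1$. Put $Z(m)=(WX(m))_o+\epsilon_o$. If
$I-\nabla g(m)$ is invertible, and $(X(m),U)$ is a square-integrable
field with $U_o=f'_{\tau_o}(Z(m))(WU)_o$, then $U=0$.
\end{enumerate}
\end{proposition}

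\begin{proof}
Lemma~\ref{lem:contr}, with $G$ a difference quotient of $f$, shows that
successive differences in \eqref{eq:rec} contract by $\theta$. The limit
satisfies $X_o(m)=f_{\tau_o}(Z(m))-g_{\tau_o}(m)+m_{\tau_o}$, where
$g_s(m)=\E_sf_s(Z(m))$. Hence $\E_s|X_o(m)-X^0_o|^2\le B^2$, and the last
assertion of the lemma gives (i). Applying the lemma to $X-X(m)$ gives
(ii).

For (iii), first apply the lemma to $X(m')-X(m)-(m'-m)$, with
$e=G\,(W(m'-m))_o$. This shows that $Z(m)$ is continuous in $L^2$.
By Assumption~\ref{ass}, $Z(m)$ is almost surely not a kink.
For $a\in\R^\TT$, the iteration used in (i) produces an endogenous $L^2$
field $U^a$, linear in $a$, with means $a$ and
\[
U^a_o=f'_{\tau_o}(Z(m))(WU^a)_o+b^a_{\tau_o}
\]
for some $b^a\in\R^\TT$. The quotient $Q^t=(X(m+ta)-X(m))/t$ has means
$a$ and satisfies an equation of the same form. Its coefficient is
bounded by $L_{\tau_o}$ and tends to $f'_{\tau_o}(Z(m))$ in probability
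as $t\to0$. The lemma and dominated convergence give $Q^t\to U^a$ in
$L^2$. Thus $g$ has directional derivative $a-b^a$. The same comparison
shows that $U^a$ and $b^a$ are continuous in $m$. So $g$ is $C^1$ and
$b^a=(I-\nabla g(m))a$.

Finally, let $U$ be as in the statement, with means $a$. The lemma gives
$U=U^a$, so $b^a=0$. Hence $a=0$ and $U=0$.
\end{proof}

\begin{definition}[Aggregate equilibria]
Let $\nu_s(m)$ be the $\PP_s$-law of $X_o(m)$. The set of aggregate
equilibria is $\mathcal M=\{m:g(m)=m\}$. An element $m$ of $\mathcal M$
is regular if $I-\nabla g(m)$ is invertible.
\end{definition}

The set $\mathcal M$ is compact, and it is nonempty by Brouwer's theorem.
By Proposition~\ref{prop:g}(ii), $m\mapsto\nu(m)$ is a bijection from
$\mathcal M$ to the solutions of $\nu=T\nu$. If all elements of
$\mathcal M$ are regular, then $\mathcal M$ is finite. This is the
generic case. Adding constants $\vartheta_s$ to the responses replaces
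$g$ by $g+\vartheta$, so Sard's theorem gives regularity of all aggregate
equilibria for almost every $\vartheta\in\R^\TT$.

\section{Equilibrium and Risk Limits}\label{sec:main}

Fix any sequence $\delta_n\to0$ of nonnegative numbers, and let
$d_{\mathrm W}$ be the $1$-Wasserstein distance. ``With high
probability'' means on events whose probability tends to one. The first
theorem locates all equilibria, and the second counts them.

\begin{theorem}[Aggregation]\label{thm:agg}
Assume \textup{(A1)}, and fix $\eta>0$ and $k\ge0$.
\begin{enumerate}[label=(\roman*)]
\item With high probability, for all $r$ with $\|r\|\le\delta_n$ and all
$x\in\mathcal E_n(r)$, there is $m\in\mathcal M$ such that
\[
|\bar x-m|\le\eta,\qquad
\max_sd_{\mathrm W}\bigl(\nu_{x,s},\nu_s(m)\bigr)\le\eta,\qquad
\|x-x^k(m)\|^2\le\Gamma_k+\eta .
\]
\item Let $m^\star\in\mathcal M$ be regular. With high probability, for
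all $r$ with $\|r\|\le\delta_n$, some $x\in\mathcal E_n(r)$ satisfies
$|\bar x-m^\star|\le\eta$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Exact equilibrium count]\label{thm:count}
Assume \textup{(A1)} and \textup{(A2)}. Let $m^\star\in\mathcal M$ be
regular, and let $\eta>0$ be less than its distance from the rest of
$\mathcal M$. With high probability, for all $r$ with
$\|r\|\le\delta_n$, exactly one $x\in\mathcal E_n(r)$ satisfies
$|\bar x-m^\star|\le\eta$.

Consequently, if all aggregate equilibria are regular, then with high
probability
\[
|\mathcal E_n(r)|=|\mathcal M|=|\{\nu:T\nu=\nu\}|
\qquad\text{for all }r\text{ with }\|r\|\le\delta_n .
\]
\end{theorem}

\begin{remark}[Scope]\label{rem:scope}
Local convergence alone cannot give these results. Two disjoint copies of
a network have the same local limit as one copy, but the number of
equilibria is squared.

Condition \textup{(A2)} cannot be dropped from
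Theorem~\ref{thm:count}. Take one type, zero shocks, and
$f(z)=\tanh(Lz)$. Let a vertex have one exposure of weight one with
probability $p$, and none otherwise, where $1<L<p^{-1/2}$. Then
\textup{(A1)} holds, $\mathcal M=\{0\}$, and $g'(0)=pL<1$. A loop occurs
with limiting probability $1-e^{-p}$, and it produces at least three
equilibria.
\end{remark}

\subsection{A First-Moment Bound}

We begin with a weighted volume of the approximate solutions of a general
system with states in $\R^q$. Fix scales $\sigma_1,\dots,\sigma_q>0$, and
let $\chi$ be the centered Gaussian density with covariance
$\operatorname{diag}(\sigma_i^2)$. Fix an integer $M\ge1$, and let $[y]$
round every coordinate toward zero to $M^{-1}\mathbb Z\cap[-M,M]$. Fix
measurable maps $F_s:\R\times\R^q\to\R^q$ and bounded measurable
functions $\phi_s:\R\times\R^q\to\R$. With $Y_j\sim\nu_{t_j}$ independent
given the mark, define
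\begin{align*}
F(y)_v&=F_{\tau_v}\bigl(\epsilon_v,(Wy)_v\bigr),\qquad
\Lambda_s(\nu)=\log\E_s\exp\phi_s\Bigl(\epsilon,\sum_jw_jY_j\Bigr),\\
\Delta(y)&=\frac1n\sum_v\Bigl\{\phi_{\tau_v}\bigl(\epsilon_v,(Wy)_v\bigr)
-\Lambda_{\tau_v}(\nu_y)\Bigr\},\\
I_n&=\int_{(\R^q)^n}e^{n\Delta([y])}\prod_v\chi\bigl(y_v-F([y])_v\bigr)\,dy .
\end{align*}
We use $\Ea$ for expectation over auxiliary randomness, with the network
held fixed.

\begin{lemma}[Volume bounds]\label{lem:vol}
There is a constant $C$ such that $\E I_n\le(n+1)^C$. Moreover, fix a
realized network, $y=(y^1,\dots,y^q)$, and invertible matrices $R_i$. Let
$Y^i=y^i+\sigma_iR_i\zeta^i$, where the $\zeta^i$ are independent standard
Gaussian vectors in $\R^n$. Then
\begin{equation}\label{eq:jensen}
\frac{\log I_n}{n}\ge\Ea\Delta([Y])+\sum_{i=1}^q
\Bigl\{\frac{\log|\det R_i|}{n}+\frac12
-\frac{\Ea\|Y^i-F^i([Y])\|^2}{2\sigma_i^2}\Bigr\}.
\end{equation}
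\end{lemma}

\begin{proof}
For fixed $y$, independence of the rows shows that the integrand has
expectation $\prod_vp_{\tau_v,\nu_{[y]}}(y_v)$, where
\[
p_{s,\nu}(a)=\E_s\Bigl[\chi\bigl(a-F_s(\epsilon,S)\bigr)
e^{\phi_s(\epsilon,S)-\Lambda_s(\nu)}\Bigr],\qquad S=\sum_jw_jY_j .
\]
Each $p_{s,\nu}$ is a probability density, and $\nu_{[y]}$ takes at most
$(n+1)^C$ values. Summing over these values and integrating gives the
first claim. For the second, write $I_n$ as the $\Ea$-expectation of its
integrand at $Y$ divided by the density of $Y$, and apply Jensen's
inequality to the logarithm.
\end{proof}

Only countably many of these integrals are used below, since all their
parameters are rational or come from a fixed countable family. Call a
deterministic sequence of networks, with $n\to\infty$ along some
subsequence, \emph{typical} if it converges locally to the tree and
\begin{equation}\label{eq:typ}
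\limsup_n n^{-1}\log I_n\le0
\end{equation}
for each of these integrals. Markov's inequality and a diagonal argument
give events $\Omega_n$ with $\PP(\Omega_n)\to1$ such that every sequence
of realizations from these events is typical. To prove a
high-probability statement, it therefore suffices to rule out its failure
along a typical sequence.

\subsection{Limit Laws of Approximate Equilibria}

In this subsection, assume (A1) and fix a typical sequence. To use
\eqref{eq:jensen}, we need a matrix that nearly inverts the linearized
system and has a known determinant.

\begin{lemma}[Approximate inverse]\label{lem:inv}
For every $\eta>0$ there are $\ell,C<\infty$ with the following property.
Let $J=\operatorname{diag}(G)W$, for arbitrary vectors $G=G(n)$ with
$|G_v|\le L_{\tau_v}$, and put $R=\exp(\sum_{k=1}^\ell J^k/k)$. Then the
absolute row sums of $R$ are at most $C$, $\log\det R=o(n)$, and, for a
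standard Gaussian vector $\zeta$,
\[
\limsup_n\Ea\|(I-J)R\zeta-\zeta\|^2\le\eta^2 .
\]
\end{lemma}

\begin{proof}
The absolute row sums of $J^k$ are at most $L^k$, which gives the first
claim. Next, $\log\det R=\sum_{k\le\ell}\operatorname{tr}(J^k)/k$. A
vertex whose depth-$\ell$ neighborhood is a tree contributes nothing to
these traces, so they are $o(n)$.

We have $(I-J)R=\psi(J)$, where $\psi$ is the Weierstrass factor
\[
\psi(t)=(1-t)\exp\Bigl(\sum_{k\le\ell}\frac{t^k}k\Bigr)
=1+\sum_{k>\ell}c_kt^k .
\]
For $|t|<1$, it equals $\exp(-\sum_{k>\ell}t^k/k)$. Comparing
coefficients with $\exp(\sum_{k\ge1}t^k/k)=(1-t)^{-1}$ gives
$|c_k|\le1$. Since $\psi$ is entire, $\sum_k|c_k|L^k<\infty$.

The expectation in the statement is the average squared Euclidean norm of
the rows of $\psi(J)-I$. These norms are uniformly bounded. The terms
with $k>K$ change each norm by at most $\sum_{k>K}|c_k|L^k$. If the
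depth-$K$ neighborhood of $v$ is a tree, distinct walks from $v$ of
length at most $K$ have distinct endpoints. The remaining part of row $v$
then has squared norm at most $\sum_{\ell<k\le K}S_k(v)$. Here $S_k(v)$
sums, over walks of length $k$ from $v$, the product of the factors
$(L_{\tau_u}w_{uj})^2$ along the walk. By local convergence, the average
of $S_k$ tends to $\mu^\top\HH^k\mathbf1$. Letting $K\to\infty$ bounds
the limit superior by $\sum_{k>\ell}\mu^\top\HH^k\mathbf1$, which is
small for large $\ell$.
\end{proof}

For $b\in\R^\TT$, call a sequence $x=x(n)$ a \emph{$b$-solution} if its
coordinates are uniformly bounded and $\|x-\Phi(x)-b\|\to0$. Equilibria
in $\mathcal E_n(r)$ with $\|r\|\to0$ are $0$-solutions. The next lemma
shows that such sequences avoid the kinks.

\begin{lemma}[Stability of slopes]\label{lem:kink}
Let $x$ be a $b$-solution and $z=Wx+\epsilon$. For every
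$p\in[1,\infty)$ and $\eta>0$ there is $\eta'>0$ such that, for any
random vectors $\tilde z$,
\[
\limsup_n\Ea\|\tilde z-z\|^2\le\eta'
\quad\Longrightarrow\quad
\limsup_n\Ea\|f'(\tilde z)-f'(z)\|_p^p\le\eta .
\]
\end{lemma}

\begin{proof}
Let $\beta_n(a)$ be the fraction of vertices with
$\operatorname{dist}(z_v,K_{\tau_v})\le a$. Since $f'$ is bounded and
uniformly continuous between kinks, it suffices to show that
$\limsup_n\beta_n(a)\to0$ as $a\to0$.

Fix a positive integer $\lambda$. Take $q=1$ and
\[
F_s(\epsilon,u)=f_s(u+\epsilon)+\tilde b_s,\qquad
\phi_s(\epsilon,u)=\lambda\mathbf1\{\operatorname{dist}(u+\epsilon,K_s)\le2a\}.
\]
By Assumption~\ref{ass}(iii), a small rational $a>0$ gives
$\Lambda_s(\nu)\le1$ for all $s$ and $\nu$. Put $\sigma=a/4$ and
$Y=x+\sigma\zeta$. Choose rational $\tilde b$ with
$|\tilde b-b|\le\sigma$, and choose $M$ so that
$\Ea|[Y_v]-x_v|^2\le4\sigma^2$ for all $v$ and $n$. The same bound then
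holds for each coordinate of $W([Y]-x)$. Consequently
\[
\limsup_n\Ea\|Y-F([Y])\|^2\le4(1+L)^2\sigma^2,
\]
and Chebyshev's inequality gives
$\Ea\Delta([Y])\ge\frac34\lambda\beta_n(a)-1$. Now \eqref{eq:jensen} and
\eqref{eq:typ} imply
$\frac34\lambda\limsup_n\beta_n(a)\le1+2(1+L)^2$. Let
$\lambda\to\infty$.
\end{proof}

To handle unbounded vectors, define
\[
\omega_u=1+\sum_{(v,j):\,u_{vj}=u}|w_{vj}|,\qquad
\|y\|_{p,\omega}^p=\frac1n\sum_u\omega_u|y_u|^p .
\]
The average of $\omega$ is at most $2$, and Jensen's inequality gives
$\|y\|_p^p+\|Wy\|_p^p\le\|y\|_{p,\omega}^p$.

The next proposition treats two approximate equilibria and an approximate
tangent vector together. All three may depend on the network arbitrarily.

\begin{proposition}[Limit laws solve the distributional equation]
\label{prop:rde}
Let $x$ be a $b$-solution, $x'$ a $b'$-solution, and $z=Wx+\epsilon$.
Suppose that $\|h-f'(z)Wh\|\to0$ and
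$\sup_n\|h\|_{p,\omega}<\infty$ for some $p>2$. Then every subsequential
weak limit $\nu$ of $\nu_{(x,x',h)}$ satisfies $\nu=T_F\nu$. Here
$(T_F\nu)_s$ is the $\PP_s$-law of $F_s(\epsilon,\sum_jw_jY_j)$, and
\[
F_s(\epsilon,u)=\bigl(f_s(u^1+\epsilon)+b_s,\ f_s(u^2+\epsilon)+b'_s,\
f_s'(u^1+\epsilon)\,u^3\bigr).
\]
\end{proposition}

\begin{proof}
Write $y=(x,x',h)$, and suppose that $\nu_y\to\nu\ne T_F\nu$. Fix in
advance a countable family of $1$-Lipschitz functions $\R^3\to[-1,1]$
that separates laws, contains zero, and is closed under negation. Choose
$\varphi_s$ in this family and a rational $\lambda\in(0,1)$ with
\begin{equation}\label{eq:gap}
\sum_s\mu_s\langle\nu_s-(T_F\nu)_s,\varphi_s\rangle>2\lambda .
\end{equation}
The law $T_F\nu$ is jointly weakly continuous in $(b,b',\nu)$. This
follows from Skorokhod's representation theorem, because the argument of
$f_s'$ is almost surely not a kink.

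\smallskip\noindent\textbf{Step 1: The Gaussian cloud.}
Put $\eta=\lambda^2/48$ and
\[
J_1=J_3=\operatorname{diag}(f'(z))W,\qquad
J_2=\operatorname{diag}(f'(Wx'+\epsilon))W .
\]
Take $R_i$ from Lemma~\ref{lem:inv}, and set
$Y^i=y^i+\sigma_iR_i\zeta^i$ with rational scales
$\sigma_1=\sigma_2\le\sigma_3\le1$. The coordinates of $R_i\zeta^i$ and
$WR_i\zeta^i$ are Gaussian with uniformly bounded variances. Let
$\tilde F$ be $F$ with $(b,b')$ replaced by a rational approximation, and
define $e^i$ by
\[
\tilde F^i([Y])=y^i+\sigma_iJ_iR_i\zeta^i+e^i .
\]
Write $\mathsf N(e)=\limsup_n(\Ea\|e\|^2)^{1/2}$.

\smallskip\noindent\textbf{Step 2: Linearization errors.}
Given $\sigma_3$, we claim that one can choose first $\sigma_1$, and then
$M$ and the rational approximation, so that
\begin{equation}\label{eq:err}
\mathsf N(e^i)\le\eta\sigma_i\quad(i=1,2,3),\qquad
\mathsf N(Y-[Y])\le\sigma_3 .
\end{equation}
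Indeed, $\Ea\|Y\|_{p,\omega}^p$ is uniformly bounded, and
$|a-[a]|\le M^{-1}+|a|\mathbf1\{|a|>M\}$ for real $a$. Hence
$\mathsf N(Y-[Y])$ and $\mathsf N(W(Y-[Y]))$ tend to zero as
$M\to\infty$, uniformly in the scales. Up to this rounding error, the
error in $b$, and the vanishing residual of $x$, the vector $e^1$ equals
\[
\sigma_1\Xi\int_0^1\bigl\{f'(z+t\sigma_1\Xi)-f'(z)\bigr\}\,dt,
\qquad\Xi=WR_1\zeta^1 .
\]
By Cauchy--Schwarz and Lemma~\ref{lem:kink}, this term has
$\mathsf N$-seminorm $o(\sigma_1)$ as $\sigma_1\to0$. The same argument
applies to $e^2$. Finally, with $\tilde z=W[Y^1]+\epsilon$,
\[
e^3=\bigl(f'(\tilde z)-f'(z)\bigr)WY^3+f'(\tilde z)W([Y^3]-Y^3)
+\bigl(f'(z)Wh-h\bigr).
\]
Since $\Ea\|WY^3\|_p^p$ is bounded, H\"older's inequality and
Lemma~\ref{lem:kink} give $\mathsf N(e^3)\to0$ as $\sigma_1\to0$ and
$M\to\infty$. This proves \eqref{eq:err}. We may also take the rational
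approximation within $\sigma_3$ of $(b,b')$.

\smallskip\noindent\textbf{Step 3: The contradiction.}
Use the integral with $\tilde F$ and
$\phi_s=\lambda\varphi_s\circ\tilde F_s$. We have
\[
Y^i-\tilde F^i([Y])=\sigma_i(I-J_i)R_i\zeta^i-e^i,
\]
whose $\mathsf N$-seminorm is at most $(1+2\eta)\sigma_i$. The sum in
\eqref{eq:jensen} therefore has limit inferior at least
$-12\eta=-\lambda^2/4$. By Hoeffding's lemma,
\[
\Delta([Y])\ge\lambda\sum_s\frac{n_s}n
\bigl\langle\nu_{\tilde F([Y]),s}-(T_{\tilde F}\nu_{[Y]})_s,\varphi_s
\bigr\rangle-\frac{\lambda^2}2 .
\]
Both $[Y]$ and $\tilde F([Y])$ are within $C\sigma_3$ of $y$ in the
seminorm $\mathsf N$, with $C$ independent of the scales and of $M$.
For small $\sigma_3$, continuity of $T_F\nu$ and \eqref{eq:gap} thus give
$\liminf_n\Ea\Delta([Y])\ge\lambda^2/2$. Hence
$\liminf_nn^{-1}\log I_n\ge\lambda^2/4$, contradicting \eqref{eq:typ}.
\end{proof}

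\subsection{Aggregation and Existence}

Pairing an arbitrary approximate equilibrium with the local recursion
turns convergence in law into approximation of the individual states.

\begin{proposition}[Means determine approximate equilibria]
\label{prop:means}
Assume \textup{(A1)}. Along a typical sequence, let $x$ be a
$b$-solution with $\bar x\to m$. Then $b=m-g(m)$, $\nu_x\to\nu(m)$, and
$\limsup_n\|x-x^k(m)\|^2\le\Gamma_k$ for every $k$.
\end{proposition}

\begin{proof}
By local convergence, the type means of $x^k(m)$ tend to $m$, and
\[
\|x^k(m)-x^l(m)\|^2\longrightarrow\sum_s\mu_s\E_s|X^k_o-X^l_o|^2
\]
for all fixed $k,l$. Let $x'=x^{l_n}(m)$, with $l_n\to\infty$
sufficiently slowly. Then $x'$ is an $(m-g(m))$-solution,
$\bar x'\to m$, and $\limsup_n\|x'-x^k(m)\|^2\le\Gamma_k$ for each $k$.

Apply Proposition~\ref{prop:rde} with $h=0$. Every subsequential limit
law of $(x,x')$ gives a field $(X,X')$ whose two components have means
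$m$. By Proposition~\ref{prop:g}(ii), $X=X'=X(m)$ and $b=m-g(m)$. Thus
$\|x-x'\|\to0$, and all three claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:agg}]
Suppose that (i) fails along a typical sequence. Pass to a subsequence on
which the offending equilibria satisfy $\bar x\to m$. They form a
$0$-solution, so Proposition~\ref{prop:means} gives $m\in\mathcal M$ and
all three bounds for large $n$. This is a contradiction.

For (ii), put $\mathsf J=I-\nabla g(m^\star)$. Choose a closed Euclidean
ball $\mathcal B$ about $m^\star$, of radius at most $\eta$, that
$m\mapsto m-\mathsf J^{-1}(m-g(m))$ maps into the concentric ball of half
the radius. This is possible because that map fixes $m^\star$ and has
zero derivative there. Let $\Pi$ be the projection onto $\mathcal B$.
Given $r$, write $\Phi_r(x)=f(Wx+\epsilon+r)$ and
$b=m-\overline{\Phi_r(x)}$. The map
\[
(x,m)\longmapsto\bigl(\Phi_r(x)+b,\ \Pi(m-\mathsf J^{-1}b)\bigr)
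\]
is a continuous self-map of $[-C,C]^n\times\mathcal B$, for some $C$
independent of $n$. By Brouwer's theorem it has a fixed point, at which
$\bar x=m$.

Suppose that (ii) fails along a typical sequence. Take such fixed points
for the offending perturbations, and pass to a subsequence with
$(m,b)\to(m_\infty,b_\infty)$. Proposition~\ref{prop:means} gives
$b_\infty=m_\infty-g(m_\infty)$. Hence $m-\mathsf J^{-1}b$ lies in
$\mathcal B$ for large $n$, and the fixed-point equation forces $b=0$.
Thus $x\in\mathcal E_n(r)$ and $\bar x\in\mathcal B$, a contradiction.
\end{proof}

\subsection{Delocalization and the Exact Count}

Theorem~\ref{thm:agg} leaves room for many equilibria at distance $o(1)$
from each other. To exclude them, we show that their differences must be
spread over the network. For an edge $e=(v,j)$, put
$a_e=L_{\tau_v}|w_{vj}|$. Let $A_{vu}$ be the sum of $a_e$ over the edges
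from $v$ to $u$.

\begin{proposition}[Delocalization]\label{prop:deloc}
Assume \textup{(A1)} and \textup{(A2)}. There is $p>2$ such that, for
every $\varepsilon>0$, there is $C<\infty$ with the following property.
For large $n$, with probability at least $1-\varepsilon$,
\[
\|y\|_{p,\omega}\le C\|y\|\qquad
\text{for all }y\in\R^n\text{ with }0\le y\le Ay .
\]
\end{proposition}

\begin{proof}
Increase $\theta<1$ if necessary so that $\theta>\kappa$. Put
$\beta_e=\max\{(a_e/\theta)^2,\beta_0\}<1$, where $\beta_0\in(0,1)$ is so
small that the matrix
$\widetilde\HH_{st}=\E_s\sum_{j:t_j=t}\beta_j$ has spectral radius below
one. Let $\beta(v,u)$ be the largest product of the $\beta_e$ along a
walk from $v$ to $u$. It is one if $u=v$, and zero if there is no such
walk. Define
\[
\pi(v)=\sum_u\beta(v,u)+\sum_u\beta(u,v).
\]
At most $\beta_0^{-\ell}\pi(v)$ vertices reach $v$, or are reached from
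$v$, within $\ell$ steps. In particular,
$\omega_v\le1+\pi(v)/\beta_0$.

By Lemmas~\ref{lem:moments} and~\ref{lem:sparse}, there are
$\alpha_0,C_0>0$ such that, for any fixed $k$ and a suitable $C_1$, the
following hold with probability at least $1-\varepsilon$ for large $n$:
\begin{enumerate}[label=(\alph*)]
\item $\sum_v\pi(v)^k\le C_1n$.
\item Every set of $i\le\alpha_0n$ vertices spans at most
$i(1+C_0/\log(n/i))$ edges.
\end{enumerate}
Choose $c_1>0$ with $4C_0c_1\le1$ and
$(\beta_0^{-1}\theta^{-1/2})^{c_1}\le e^{1/2}$. Put
$\alpha=\frac14\min\{1,c_1\log(1/\theta)\}$. Choose an integer
$k\ge2+1/\alpha$ with $\beta_0^{-1}\theta^{(k-1)/2}\le e^{-2/c_1}$.

Assume (a) and (b), and let $0\le y\le Ay$. We show that the $N$th
largest coordinate of $y$ satisfies
\begin{equation}\label{eq:rank}
y_{(N)}\le C(n/N)^{1/2-\alpha}\|y\| .
\end{equation}
Since $y_{(N)}\le(n/N)^{1/2}\|y\|$ always holds, we may assume that
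$N/n$ is below any fixed constant. Set
$\ell=\lfloor c_1\log(n/N)\rfloor$.

\smallskip\noindent\textbf{Step 1: Discarding exceptional vertices.}
Call a vertex bad if it reaches, within $\ell$ steps, some $u$ with
$\pi(u)>\theta^{-\ell/2}$. By (a), the number of bad vertices is at most
\[
\beta_0^{-\ell}\sum_u\pi(u)\mathbf1\{\pi(u)>\theta^{-\ell/2}\}
\le C_1n\bigl(\beta_0^{-1}\theta^{(k-1)/2}\bigr)^\ell
\le C_1e^{2/c_1}\frac{N^2}n\le\frac N2 .
\]
Let $U$ consist of the vertices that carry the $N$ largest coordinates
and are not bad. Let $S$ be the set reached from $U$ within $\ell$ steps.
Then $|U|\ge N/2$, $\pi\le\theta^{-\ell/2}$ on $S$, and
$|S|\le N(\beta_0^{-1}\theta^{-1/2})^\ell\le\sqrt{nN}$.

\smallskip\noindent\textbf{Step 2: A random orientation.}
Put $\eta=2C_0/\log(n/N)$, so that $\ell\eta\le1/2$. By (b), any set of
edges inside $S$ has size at most $1+\eta$ times its number of endpoints.
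By the fractional form of Hall's theorem, each edge can distribute mass
$1/(1+\eta)$ among its endpoints so that no vertex receives more than
one. This is a fractional matching in the bipartite edge--vertex
incidence graph, and hence a mixture of matchings. We obtain a random
assignment in which every vertex \emph{owns} at most one incident edge,
and every edge inside $S$ is unowned with probability at most $\eta$.

Let $Q$ be the part of $A$ formed by the edges owned by their heads. Let
$P$ be the part formed by the other owned edges, which are owned by their
tails. Along a walk, a $Q$-edge cannot be followed by a $P$-edge, because
the vertex between them would own both. A walk of length $\ell$ from $U$
has all its edges owned with probability at least $1/2$. Since all terms
are nonnegative,
\begin{equation}\label{eq:PQ}
y_v\le(A^\ell y)_v\le2\,\Ea\sum_{i=0}^\ell(P^iQ^{\ell-i}y)_v,
\qquad v\in U .
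\end{equation}

\smallskip\noindent\textbf{Step 3: Operator norms.}
Each vertex is the tail of at most one $P$-edge. Each row of $P^i$
therefore has at most one nonzero entry, and this entry comes from a
single walk. The columns of $P^i$ are orthogonal, so
\[
\|P^i\|_{\mathrm{op}}^2=\max_{u\in S}\sum_v(P^i)_{vu}^2
\le\theta^{2i}\max_{u\in S}\pi(u)\le\theta^{2i-\ell/2}.
\]
Exchanging rows and columns gives the same bound for $Q^i$. Hence
$\|P^iQ^{\ell-i}\|_{\mathrm{op}}\le\theta^{\ell/2}$. Taking Euclidean
norms over $U$ in \eqref{eq:PQ} yields
\[
\sqrt{N/2}\;y_{(N)}\le2(\ell+1)\theta^{\ell/2}\sqrt n\,\|y\| .
\]
Since $(\ell+1)\theta^{\ell/2}\le C\theta^{\ell/4}\le C'(N/n)^\alpha$,
this proves \eqref{eq:rank}.

As $(\frac12-\alpha)(2+4\alpha)<1$, summing over $N$ gives
$\|y\|_{2+4\alpha}\le C\|y\|$. By (a), $\|\omega\|_{2+1/\alpha}$ is
bounded. H\"older's inequality gives the claim with $p=2+2\alpha$.
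\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Existence is Theorem~\ref{thm:agg}(ii). For uniqueness, fix
$\varepsilon>0$ and intersect $\Omega_n$ with the event in
Proposition~\ref{prop:deloc}. Suppose that, along a sequence of such
realizations, there are $r$ with $\|r\|\le\delta_n$ and distinct
$x,x'\in\mathcal E_n(r)$ whose means are within $\eta$ of $m^\star$. By
Proposition~\ref{prop:means}, both means tend to $m^\star$. Since
$\Gamma_k\to0$, the same proposition gives $\|x-x'\|\to0$.

Put $z=Wx+\epsilon$ and $h=(x'-x)/\|x'-x\|$. Subtracting the equilibrium
equations gives
\[
h=G\,Wh,\qquad G=\int_0^1f'\bigl(z+r+tW(x'-x)\bigr)\,dt .
\]
Thus $|h|\le A|h|$, and Proposition~\ref{prop:deloc} gives
$\|h\|_{p,\omega}\le C$. In particular, $\|Wh\|_p\le C$ and
$\|W(x'-x)\|\le C\|x'-x\|\to0$. Lemma~\ref{lem:kink} and H\"older's
inequality now imply $\|h-f'(z)Wh\|\to0$.

Apply Proposition~\ref{prop:rde} to $(x,x',h)$. A subsequential limit law
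gives a field $(X,X',U)$. By Proposition~\ref{prop:g}(ii),
$X=X(m^\star)$, and so
\[
U_o=f'_{\tau_o}(Z(m^\star))(WU)_o .
\]
Because $\|h\|=1$ and $\|h\|_p\le C$ with $p>2$, we have
$\sum_s\mu_s\E_sU_o^2=1$. This contradicts
Proposition~\ref{prop:g}(iii). As $\varepsilon$ was arbitrary, uniqueness
holds with high probability.

If all aggregate equilibria are regular, apply this to each of the
finitely many, with disjoint balls. Theorem~\ref{thm:agg}(i) excludes
equilibria with means outside these balls.
\end{proof}

\subsection{Risk Functionals and Signed Networks}

Let $\ell_s$ be continuous loss functions. Let $\varrho$ be a weakly
continuous functional of laws on $\bigcup_s\ell_s([-B,B])$, such as the
mean or conditional value-at-risk. Define
\[
\varrho_n(x)=\varrho\Bigl(\frac1n\sum_v\delta_{\ell_{\tau_v}(x_v)}\Bigr),
\qquad
\varrho_\infty(m)=\varrho\Bigl(\sum_s\mu_s\,\nu_s(m)\circ\ell_s^{-1}\Bigr).
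\]

\begin{corollary}[The set of equilibrium risks]
Assume \textup{(A1)} and that all aggregate equilibria are regular. Then
$\varrho_n(\mathcal E_n(0))$ converges in probability, in Hausdorff
distance, to the finite set $\varrho_\infty(\mathcal M)$. In particular,
the smallest and largest equilibrium risks converge.
\end{corollary}

\begin{proof}
The functional $\varrho$ is uniformly continuous. Apply both parts of
Theorem~\ref{thm:agg} with $\eta$ less than half the minimum distance
between points of $\mathcal M$, and let $\eta\to0$.
\end{proof}

With random signs, Theorem~\ref{thm:count} becomes a nonlinear uniqueness
counterpart of May's criterion for sparse networks.

\begin{corollary}[Uniqueness with random signs]
Assume \textup{(A1)} and \textup{(A2)}. Suppose that, given the rest of
the mark, the signs of the weights are independent and uniform. Then with
high probability the network has exactly one equilibrium.
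\end{corollary}

\begin{proof}
The cross terms in $\E_s(WY)_o^2$ now vanish for every $L^2$ field $Y$,
whatever its means. Hence $|Y_o|\le L_{\tau_o}|(WY)_o|$ forces $Y=0$.
Taking $Y=X(m)-X(m')$ for $m,m'\in\mathcal M$ shows that $\mathcal M$ is
a single point $m$. If $\nabla g(m)a=a$, take the field $Y=U^a$ from the
proof of Proposition~\ref{prop:g} to get $a=0$. So $m$ is regular, and
Theorem~\ref{thm:count} applies.
\end{proof}

\section{Sharpness of the Diversification Condition}\label{sec:sharp}

Take one type and zero shocks. Let the weights be nonnegative, sum to
one, and satisfy (A2). Fix $\kappa'\in(\kappa,1)$. Let $f$ be any odd
nondecreasing $L$-Lipschitz response with uniformly continuous
derivative, with $|f|\le1$, and with $f(z)=Lz$ for $|z|\le\kappa'/L$.

Here the recursion \eqref{eq:rec} is constant, whatever the value of the
scalar $\HH=L^2\E\sum_jw_j^2$. Thus $g=f$ and $\nu(m)=\delta_m$. The
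conclusion of Theorem~\ref{thm:agg}(i) implies that all equilibria are
nearly constant across vertices.

\begin{theorem}[Sharp threshold]\label{thm:sharp}
In this setting, the following hold.
\begin{enumerate}[label=(\roman*)]
\item If $\HH<1$, then for every $\delta_n\to0$,
\[
\sup\bigl\{\|x-\bar x\|:\ x\in\mathcal E_n(r),\ \|r\|\le\delta_n\bigr\}
\longrightarrow0\quad\text{in probability.}
\]
\item If $\HH>1$, there are $c_0>0$ and $\delta_n\to0$ such that this
supremum is at least $c_0$ with high probability.
\end{enumerate}
\end{theorem}

For $d\ge2$ equal exposures, the transition is at $L=\sqrt d$.

\begin{proof}
Part (i) follows from Theorem~\ref{thm:agg}. Assume $\HH>1$, so that
$L>1$.

\smallskip\noindent\textbf{Step 1: A dispersed solution of $\nu=T\nu$.}
Let $\nu$ be a symmetric law on $[-1,1]$ with variance $\mathsf v$. Let
$S=L\sum_jw_jX_j$ with independent $X_j\sim\nu$. Then $|S|\le L$ and
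$\E S^2=\HH\mathsf v$. If $|S|>\kappa'$, condition (A2) forces at least
two of the $|X_j|$ to exceed $(\kappa'-\kappa)/L$. By Chebyshev's
inequality and Assumption~\ref{ass}(i), this has probability
$O(\mathsf v^2)$. Also $|f(z)|\ge\kappa'|z|$ on $[-1,1]$. Hence
\[
\operatorname{Var}(T\nu)\ge
\max\{\HH\mathsf v-C\mathsf v^2,\ c_2\mathsf v\}
\]
for constants $C>0$ and $c_2\in(0,1)$. Put
$\mathsf v_0=\min\{1,(\HH-1)/C\}$. The symmetric laws on $[-1,1]$ with
variance at least $c_2\mathsf v_0$ form a nonempty compact convex set,
which the continuous map $T$ preserves. The Schauder--Tychonoff theorem
gives a fixed point $\nu$ with positive variance.

\smallskip\noindent\textbf{Step 2: Discretization.}
Fix $M$. Let $\hat\nu$ be the law of $[X]$ for $X\sim\nu$, and let
$\Sigma$ be its finite support. Using an independent uniform variable
$\Upsilon$, let $\Psi(\xi,\Upsilon,(y_j))$ sample the conditional law of
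$[f(\sum_jw_jX_j)]$ given the mark $\xi$ and the values $[X_j]=y_j$.
Almost surely, for all inputs in $\Sigma$,
\[
\Psi\in\Sigma,\qquad
\Bigl|\Psi-f\Bigl(\sum_jw_jy_j\Bigr)\Bigr|\le\frac{1+L}M .
\]
The distributional map $\hat T$ of $\Psi$ is continuous and fixes
$\hat\nu$.

\smallskip\noindent\textbf{Step 3: Realization on the network.}
Choose $n$-point empirical laws $\hat\nu_n\to\hat\nu$ on $\Sigma$, and
add an independent $\Upsilon_v$ to each row. Let $\mathcal Z$ count the
$y\in\Sigma^n$ with $\nu_y=\hat\nu_n$ that satisfy
\[
y_v=\Psi\bigl(\xi_v,\Upsilon_v,(y_{u_{vj}})_j\bigr),\qquad v\in[n].
\]
By independence of the rows, $\E\mathcal Z$ is the probability that $n$
independent samples from $\hat T\hat\nu_n$ have empirical law
$\hat\nu_n$. By Stirling's formula this is $e^{-o(n)}$. In the same way,
the pairs $(y,y')$ with a given joint empirical law contribute a
multinomial probability to $\E\mathcal Z^2$. Therefore
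$\E\mathcal Z^2\le(n+1)^{|\Sigma|^2}$ and
$\PP(\mathcal Z>0)\ge e^{-o(n)}$.

Let $\mathcal V$ be the least number of violated equations among all $y$
with $\nu_y=\hat\nu_n$. Changing one row changes $\mathcal V$ by at most
one. The bounded differences inequality gives
$\PP(\mathcal V=0)\le\exp(-2(\E\mathcal V)^2/n)$, so
$\E\mathcal V=o(n)$.

Letting $M\to\infty$ slowly, we obtain $y\in[-1,1]^n$ with
$\nu_y\to\nu$ and $\|y-\Phi(y)\|\to0$ in probability. Put $x=\Phi(y)$ and
$r=W(y-x)$. Then $x\in\mathcal E_n(r)$ and
\[
\|r\|^2\le\|y-x\|_{2,\omega}^2\le2\|\omega\|\,\|y-x\| .
\]
Assumption~\ref{ass}(i) bounds $\E\|\omega\|^2$, so $\|r\|\to0$ in
probability. Hence $\|r\|\le\delta_n$ with high probability for some
$\delta_n\to0$. Finally, $\|x-\bar x\|^2\to\operatorname{Var}(\nu)>0$ in
probability.
\end{proof}

\section{Conclusion}\label{sec:concl}

In the random networks studied here, diversification can take the place
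of contraction. Under (A1), (A2) and regularity, the $n$ equilibrium
equations have, with high probability, exactly as many solutions as a
system with one equation per type. The local limit supplies that system,
together with the distribution and risk of each equilibrium.

Several questions remain. Theorem~\ref{thm:sharp} shows that aggregation
can fail above the threshold, but it does not count the equilibria of the
unperturbed network there. The critical case $\spr(\HH)=1$, unbounded
responses, infinite type spaces, and convergence rates in $n$ are not
treated.

\appendix
\section{Technical Details for Delocalization}\label{app}

We use the notation of the proof of Proposition~\ref{prop:deloc}.

\begin{lemma}[Moments of influence]\label{lem:moments}
For every integer $k\ge1$, $\sup_{n,v}\E\,\pi(v)^k<\infty$.
\end{lemma}

\begin{proof}
Give the edges the positive lengths $-\log\beta_e$. Maximizing walks from
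$v$ can then be chosen to form a shortest-path tree. Since $\beta_e\le1$,
\[
\Bigl(\sum_u\beta(v,u)\Bigr)^k\le
\sum_{(\mathsf t,u_1,\dots,u_k)}\ \prod_{e\in\mathsf t}\beta_e .
\]
The sum is over subtrees $\mathsf t$ directed away from $v$, with
vertices $u_1,\dots,u_k$ that include all the leaves. Cut $\mathsf t$ at
these vertices and at its branch points. This leaves at most $2k$
directed segments, arranged in one of finitely many shapes.

Fix a shape and take expectations. Distinct vertices have independent
rows. A nonroot vertex of type $t$ has at most $n_t$ possible labels, and
its incoming edge selects a given label with probability $1/n_t$, so
these factors cancel. Bound the weight of the first edge of each segment
by one. A vertex at which $i$ segments start then contributes at most
$c^i$, by Assumption~\ref{ass}(i). The rest of each segment contributes
at most $\sum_{l\ge0}\mathbf1^\top\widetilde\HH^l\mathbf1<\infty$. This
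bounds the moments of $\sum_u\beta(v,u)$.

For $\sum_u\beta(u,v)$, use trees directed toward $v$. Each nonroot
vertex now uses exactly one edge of its own row. A segment of length $l$,
starting at type $s$ and ending at a given vertex of type $t$,
contributes at most $(n_s/n_t)(\widetilde\HH^l)_{st}$. These quantities
are summable in $l$, uniformly in $n$.
\end{proof}

\begin{lemma}[Small sets are sparse]\label{lem:sparse}
There are $\alpha_0,C_0>0$ such that, with high probability, every set of
$i\le\alpha_0n$ vertices spans at most $i(1+C_0/\log(n/i))$ edges,
counting loops and multiplicities.
\end{lemma}

\begin{proof}
Fix a set $S$ of size $i\ge1$. Vandermonde's identity and
Assumption~\ref{ass}(i) give
\[
\E\binom{\sum_{v\in S}D_v}{l}\le\frac{(ci)^l}{l!}.
\]
Given the marks, the edges land in $S$ independently, each with
probability at most $i/\min_tn_t$. Hence, for some $c'\ge2$ and all
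$l\ge i$, the set $S$ spans at least $l$ edges with probability at most
$(c'i/n)^l$.

Take $\alpha_0=c'^{-2}$, $C_0=4\log(2ec')$, and
$j=\lfloor C_0i/\log(n/i)\rfloor+1$. For $i\le\alpha_0n$, the probability
that some set of size $i$ spans at least $i+j$ edges is at most
\[
\Bigl(\frac{en}i\Bigr)^i\Bigl(\frac{c'i}n\Bigr)^{i+j}
\le(ec')^i\Bigl(\frac in\Bigr)^{j/2}
\le(ec')^ie^{-C_0i/4}\Bigl(\frac in\Bigr)^{1/4}
=2^{-i}\Bigl(\frac in\Bigr)^{1/4}.
\]
The sum over $i$ tends to zero.
\end{proof}

\end{document}
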